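# Sharp Design Adaptivity in the Nonparametric Estimation of Conditional Quantile Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how strongly the bias of an estimator of a conditional quantile derivative must depend on the design density. The covariate is $d$-dimensional, and its density need only be bounded below near the point of interest. The conditional distribution function is assumed to be $s$-Hölder in the covariate. The conditional quantile function is assumed to be Hölder of order greater than one in the quantile index. For a derivative with multi-index $\nu$ and a bandwidth $h$, an explicit estimator is constructed whose expectation equals a design-free quantity up to $O(h^{-|\nu|}n^{-s/d})$. At the rate-optimal bandwidth, no estimator that attains the usual rate for $s$-Hölder quantile functions can improve this order. If the bound is relaxed by an arbitrarily slowly diverging factor, then under a bandwidth condition the estimator is asymptotically normal, with the local polynomial variance, at every Lebesgue point of the design density. Given enough smoothness of the conditional law, its bias has a design-free expansion to any prescribed order.

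**JEL Classification:** C13, C14, C21

**Keywords:** Conditional quantiles, derivatives, design adaptivity, bias, lower bounds

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has density $g$ and $Y$ is scalar. Write $F(y|x)$ for the conditional distribution function and $q(u,x)=\inf\{y:F(y|x)\ge u\}$ for the conditional quantile function. The estimand is the $x$-derivative $D^\nu q(\alpha,x_0)$, for a fixed $\alpha\in(0,1)$ and multi-index $\nu$. The estimand does not involve $g$, and it is natural to ask whether the bias of an estimator can be made not to involve $g$ either.

Local polynomial quantile regression (Chaudhuri 1991) does not achieve this. Goh (2012) points out that $g$ enters the bias of the locally linear estimator at order $h^4$ for the level and at order $h^2$ for the slope. For $d=1$ and smooth $g$, his Theorem 2 states that a density-weighted estimator is asymptotically normal and has a bias expansion free of $g$, with remainder $O(h^6)$. The expansion is computed there for an infeasible statistic that uses the true $q$ and $g$. The feasible estimator is tied to that statistic by a bound in probability, which does not control its expectation. The present paper takes its question from that work but uses none of its results.

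More is known for conditional means. The estimators of Gasser and Müller (1979) and Mack and Müller (1989) aim at a design-free bias. Herrmann (1996) and Lewbel and Schennach (2007) show how to improve the variance of estimators based on spacings. The closest result is that of Holzmann and Meister (2026), who estimate Lebesgue integrals of an $s$-Hölder regression function with bias $O(n^{-s/d})$ and no smoothness of the design. Krieg and Sonnleitner (2020) obtain the same order for noiseless quadrature at random nodes.

All of these procedures are linear in the responses. A quantile is not, and inverting an estimated distribution function typically adds bias terms in powers of $1/(nh^dg(x_0))$. Guerre and Sabbah (2012) bound the bias of the population version of the local polynomial estimator, which excludes such terms. Franguridi, Gafarov and Wüthrich (2020) and Arellano, Higgins and Weidner (2026) correct the leading term of this kind in parametric and panel models.

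This paper assumes that $g$ is bounded below near $x_0$, that $F(y|\cdot)$ is $s$-Hölder, and that $q(\cdot,x)$ is $\beta$-Hölder near $\alpha$ for some $\beta>1$. Under these conditions, and the tuning conditions of Appendix A, it makes three contributions.

1. It constructs a feasible estimator whose exact expectation depends on the design only through a term of order $h^{-|\nu|}n^{-s/d}$. The order does not involve $\beta$, so the nonlinearity of the quantile costs nothing in this respect.
2. It shows that a version of the estimator, whose design dependence is larger by an arbitrarily slowly diverging factor, is asymptotically normal with the local polynomial variance.
3. It proves a matching lower bound on design dependence for all estimators with comparable bias and variance. In particular, none of them has an exactly design-free bias.

I know of no earlier result of the first kind for quantiles, and of no earlier lower bound of the third kind. The conditions on the design are much weaker than those of Goh (2012). The conditions on the conditional law are different, since he imposes smoothness in $x$ on $q$ rather than on $F$.

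Several ingredients are borrowed. Polynomial quadrature on data-dependent cells follows the idea of Holzmann and Meister and of Krieg and Sonnleitner. Estimating an expected order statistic goes back to Kaigh and Lachenbruch (1982), and the multi-affine extension of a threshold function to Owen (1972). The lower bound uses random-sign mixtures as in Robins et al. (2009), with a Hellinger inequality of the type studied by Derumigny and Schmidt-Hieber (2023). The new elements are the spatial colouring of Section 2, the analysis of the resulting statistic of growing degree, and the chaining of mixtures in the lower bound.

Section 2 describes the estimator, Section 3 states the results and Section 4 concludes. The appendix contains the regularity conditions and the proofs.

## 2 The estimator

Take $x_0=0$. For a kernel $K$ supported in $[-1,1]^d$, put
$$
w(x)=(-1)^{|\nu|}h^{-d-|\nu|}(D^\nu K)(x/h),\qquad \theta_h=\int w(x)q(\alpha,x)\,dx .
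$$
When $q(\alpha,\cdot)$ is smooth, $\theta_h=\int K(t)D^\nu q(\alpha,ht)\,dt$.

To motivate the construction, imagine that $m$ independent responses could be drawn at each $x$. An order statistic of them would estimate $q(\alpha,x)$, with an expectation unrelated to $g$. The indicator that this order statistic is at most $y$ is a polynomial in the $m$ indicators $1(Y_j\le y)$, affine in each. Its expectation is therefore unchanged when these indicators are replaced by any independent variables with the same means. The estimator uses $m$ conditionally independent estimates of $F(y|x)$ whose means are nearly free of the design.

The tuning parameters are a fixed degree $k$ and positive integers $\lambda$ and $M$. Set
$$
m=M^d,\qquad \Delta=(n^{-1}\log^5 n)^{1/d},\qquad b=M\Delta ,
$$
and let $\Pi_k$ denote the polynomials of degree at most $k$. Appendix B.1 checks that the objects below are well defined.

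**Step 1: quadrature weights.** The *blocks* are the cubes $B_z=\Delta(z+[0,1)^d)$, $z\in\mathbb Z^d$, that are contained in $[-2h,2h]^d$. Their union is $\mathcal W$. Any cube is divided into $\kappa^d$ congruent *cells*, where $\kappa$ is a fixed integer chosen in Appendix B.1. A cube is *filled* if each of its cells contains at least $\lambda$ design points.

Starting from each filled block, split a cube into its $2^d$ dyadic children whenever all of them are filled. The terminal cubes are the *leaves*. Let $\mathcal E$ be the event that every block is filled and every leaf has volume at most $n^{-1}\log^2n$.

On a leaf $Q$, let $N_i$ be the number of design points in the cell containing $X_i$. Let $\mu_Q$ give mass $\kappa^{-d}/N_i$ to each $X_i\in Q$. Define $\pi_Q\in\Pi_k$ and the weights $\ell_i$ by
$$
\int\pi_Q\,\pi\,d\mu_Q=\frac1{|Q|}\int_Q\pi\quad(\pi\in\Pi_k),\qquad \ell_i=\frac{|Q|\,\pi_Q(X_i)}{\kappa^dN_i}.
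$$
The block average $P_z(y)=\Delta^{-d}\int_{B_z}F(y|x)\,dx$ is estimated by
$$
\hat P_z(y)=\Delta^{-d}\sum_{X_i\in B_z}\ell_i\,1(Y_i\le y).
$$

**Step 2: colouring.** For $u\in[0,1)$, define $\phi(u-l)$, $l=0,\dots,k$, by requiring
$$
\sum_{l=0}^k\phi(u-l)\,M\!\int_l^{l+1/M}\!\pi=\pi(u)\tag{1}
$$
for all univariate $\pi$ of degree at most $k$. Set $\phi=0$ outside $[-k,1)$, and put $\phi_z(x)=\prod_{a=1}^d\phi((x_a-\Delta z_a)/b)$.

The *colour* of $B_z$ is the residue of $z$ modulo $M$. For each of the $m$ colours $j$ and each $x\in[-h,h]^d$, let
$$
\hat p_j(x,y)=\sum_{z\equiv j}\phi_z(x)\hat P_z(y),\qquad p_j(x,y)=\sum_{z\equiv j}\phi_z(x)P_z(y).
$$

Different colours use different observations. Splitting the sample at random would also achieve this, but it would thin the design and leave a design-dependent error of order $(m/n)^{s/d}$. Colouring by location keeps the full density of points inside each block. The coarser error $p_j(x,y)-F(y|x)$ does not involve $g$.

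**Step 3: a multi-affine order statistic.** For $a\in\mathbb R^m$, let $H_R(a)$ be the sum of the coefficients of $\zeta^R,\dots,\zeta^m$ in $\prod_j\{1+a_j(\zeta-1)\}$. Put $R_l=\lceil\alpha m\rceil+l\lceil\sqrt m\rceil$, and let $J_l$ be the Beta$(R_l,m+1-R_l)$ density. Choose $c_0,\dots,c_k$ so that $J=\sum_lc_lJ_l$ satisfies
$$
\int_0^1(u-\alpha)^rJ(u)\,du=1(r=0),\qquad r=0,\dots,k.\tag{2}
$$
With $H=\sum_lc_lH_{R_l}$, the estimator is
$$
\hat\theta_n=1_{\mathcal E}\int w(x)\int_{-n}^n\big\{1(y\ge0)-H(\hat p(x,y))\big\}\,dy\,dx.\tag{3}
$$
Its population counterpart is
$$
T_n(F)=\int w(x)\int_{-n}^n\big\{1(y\ge0)-H(p(x,y))\big\}\,dy\,dx.\tag{4}
$$
The number $T_n(F)$ depends on neither $g$ nor $\lambda$.

## 3 Main results

Assumptions 1–3 appear in Appendix A. In brief:

- The class $\mathcal F$ consists of conditional laws with $F(y|\cdot)$ uniformly $s$-Hölder on a cube $\mathcal X$ centred at $0$, and with $q(\cdot,x)$ uniformly $\beta$-Hölder near $\alpha$. Here $s>0$ and $\beta>1$.
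- The class $\mathcal G$ consists of all densities with $g\ge g_0$ on $\mathcal X$.
- The tuning satisfies $\lambda\le\log n$, $m\ge\log^2n$, $h\to0$, $b/h\to0$ and $\sqrt m\,b^s\to0$.

Constants $C,c>0$ do not depend on $n$, $F$ or $g$. All bounds hold for $n$ beyond a threshold that does not depend on $F$ or $g$. Write
$$
\sigma_n=(nh^{d+2|\nu|})^{-1/2},\qquad \rho_n=h^{-|\nu|}(\lambda/n)^{s/d},\qquad r_n=h^{-|\nu|}(m^{-\beta/2}+b^s).
$$
Note that $\rho_n\le r_n$. The first result concerns the preliminary weights. For $x\in\mathcal W$, let $Q(x)$ be the leaf containing $x$, and put
$$
v(x)=|Q(x)|,\qquad \omega(x)=\frac n{v(x)}\sum_{X_i\in Q(x)}\ell_i^2 .
$$

**Proposition 1.** *Let Assumptions 2 and 3 hold.*

1. *On $\mathcal E$, every leaf $Q$ satisfies $\sum_{X_i\in Q}\ell_i\pi(X_i)=\int_Q\pi$ for all $\pi\in\Pi_k$. Moreover, $\sum_{X_i\in Q}|\ell_i|\le C|Q|$ and $\max_{X_i\in Q}|\ell_i|\le C|Q|/\lambda$.*
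2. *$P(\mathcal E^c)\le Ce^{-c\log^2n}$, and $E[v(x)^\gamma1_{\mathcal E}]\le C_\gamma(\lambda/n)^\gamma$ for all $\gamma>0$ and $x\in\mathcal W$.*
3. *If $\lambda\to\infty$ and $0$ is a Lebesgue point of $g$, then $E[1_{\mathcal E}\int_{\mathcal W}|\omega-1/g(0)|]=o(h^d)$.*

Let $\mathbf X=(X_1,\dots,X_n)$.

**Theorem 1.** *Under Assumptions 1–3, the following hold uniformly over $\mathcal F\times\mathcal G$.*

1. *$E\{(E[\hat\theta_n|\mathbf X]-T_n(F))^2\}\le C\rho_n^2$ and $E\operatorname{Var}(\hat\theta_n|\mathbf X)\le C\sigma_n^2$. In particular,*
$$
\big|E_{F,g}\hat\theta_n-T_n(F)\big|\le C\,h^{-|\nu|}(\lambda/n)^{s/d}.
$$
2. *$|T_n(F)-\theta_h|\le Cr_n$.*

*Consequently, if $q(\alpha,\cdot)$ has continuous derivatives up to order $|\nu|+N$ on $\mathcal X$, then uniformly over $g\in\mathcal G$,*
$$
E\hat\theta_n-D^\nu q(\alpha,0)=\sum_{1\le|a|<N}\frac{h^{|a|}}{a!}\int t^aK(t)\,dt\;D^{\nu+a}q(\alpha,0)+O(h^N+r_n).\tag{5}
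$$

**Theorem 2.** *Let Assumptions 1–3 hold, with $\lambda\to\infty$ and $\rho_n=o(\sigma_n)$. Suppose that $0$ is a Lebesgue point of $g$ and that $\partial_uq(\alpha,0)=1/f>0$, so that $f$ is the conditional density at the quantile. Then*
$$
\frac{\hat\theta_n-T_n(F)}{\sigma_n}\xrightarrow{d}N(0,V),\qquad \frac{\operatorname{Var}\hat\theta_n}{\sigma_n^2}\to V,\qquad V=\frac{\alpha(1-\alpha)}{f^2g(0)}\int(D^\nu K)^2 .
$$
*If $r_n=o(\sigma_n)$, then $T_n(F)$ may be replaced by $\theta_h$.*

For the converse, let $\mathcal F^*$ consist of the members of $\mathcal F$ with $\|q(\alpha,\cdot)\|_s\le L$, in the notation of Appendix A. Define the *design sensitivity* of an arbitrary estimator by
$$
S(\tilde\theta)=\sup_{F\in\mathcal F^*}\ \sup_{g,g'\in\mathcal G}\big|E_{F,g}\tilde\theta-E_{F,g'}\tilde\theta\big|.
$$

**Theorem 3.** *Let $s>|\nu|$, $L\ge2$ and $2g_0|\mathcal X|\le1$, and let $K$ satisfy Assumption 3(1). Let $h\to0$, $nh^d\to\infty$ and $nh^d=O(n^{2s/d})$. Suppose that, for some constant $A$ and throughout $\mathcal F^*\times\mathcal G$,*
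$$
|E\tilde\theta_n-\theta_h|\le Ah^{s-|\nu|},\qquad E(\tilde\theta_n-\theta_h)^2\le A^2\sigma_n^2.\tag{6}
$$
*Then $S(\tilde\theta_n)\ge c\,h^{-|\nu|}n^{-s/d}$ for all large $n$, where $c>0$ may depend on $A$.*

**Corollary 1.** *Let $s>|\nu|$, $\beta>1$, $L\ge2$ and $2g_0|\mathcal X|\le1$, and fix a sufficiently large $A$. Consider all estimators of $D^\nu q(\alpha,0)$ whose root mean squared error over $\mathcal F^*\times\mathcal G$ is at most $An^{-(s-|\nu|)/(2s+d)}$. Their least design sensitivity has exact order*
$$
n^{|\nu|/(2s+d)-s/d}.
$$
*This order is attained by $\hat\theta_n$ with $\lambda=1$ and suitable $h$, $M$ and $K$.*

**Remark 1.** Let $h=n^{-\gamma}$ with $0<\gamma<1/d$, and take $m\asymp(nh^d)^{1/2}$. For any prescribed $N$, Assumption 3 holds and $r_n=O(h^N)$ once $s$ and $\beta$ are large enough. Thus (5) gives a design-free expansion to any order.

For example, take $d=1$, $\nu=0$, $h=n^{-1/5}$, $s=6$, $\beta=4$ and $m\asymp n^{7/10}$. Then $r_n=o(h^6)$. If $q(\alpha,\cdot)\in C^6$ and $K$ is symmetric, (5) is the expansion stated by Goh (2012), now for a feasible estimator and a possibly discontinuous design density. With $\lambda=1$, the design affects the expectation only at order $n^{-6}=h^{30}$.

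**Remark 2.** The variance $V$ is that of a local polynomial quantile regression with equivalent kernel $(-1)^{|\nu|}D^\nu K$. Unlike the variance $q^2(\alpha,0)\int(K^{(\nu)})^2/g(0)$ stated by Goh (2012), it is unaffected by a shift of $Y$. Almost every point is a Lebesgue point of $g$. The condition $\rho_n=o(\sigma_n)$ is automatic when $s>d/2$.

**Remark 3.** In general, $T_n(F)$ cannot be replaced by $\theta_h$ in part 1 of Theorem 1, whatever the estimator. Let $\nu=0$ and $L\ge2$, and suppose that $\beta$ is not an even integer. Appendix D.3 shows that every estimator has $\sup_{\mathcal F}|E\tilde\theta-\theta_h|\ge cn^{-\beta}$, even with a known design. For $\beta<s/d$, this is of larger order than $n^{-s/d}$. Roughness in the quantile index thus forces extra bias, and Theorem 1 shows that this bias can be made design-free.

## 4 Conclusion

Under the smoothness conditions above, the bias of a rate-optimal estimator of a conditional quantile derivative can be freed from the design up to order $h^{-|\nu|}n^{-s/d}$, and no further.

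Two questions are not settled here. The first is whether one choice of estimator can have both this exact order and the exact variance $V$. Theorem 2 requires $\lambda\to\infty$, although the divergence may be arbitrarily slow. The second is the best possible order of the design-free remainder $r_n$. The results are asymptotic, and finite-sample performance has not been studied.

# Appendix

## A Regularity conditions

For $\gamma>0$, let $\|\cdot\|_\gamma$ be the maximum of two sets of quantities: the supremum norms of the derivatives of orders $0,\dots,\lceil\gamma\rceil-1$, and the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of the derivatives of the highest of these orders. (Integral norms are applied only to weight functions and random variables, and are written $\|\cdot\|_{L^p}$.)

Fix a closed cube $\mathcal X$ centred at $0$. Fix constants $s,L,g_0>0$, $\beta>1$ and $0<\eta<\min(\alpha,1-\alpha)$.

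**Assumption 1 (Conditional distributions).** $F$ belongs to the class $\mathcal F$ defined by:

1. $\|F(y|\cdot)\|_s\le L$ on $\mathcal X$, for every $y\in\mathbb R$;
2. $\|q(\cdot,x)\|_\beta\le L$ on $[\alpha-\eta,\alpha+\eta]$, for every $x\in\mathcal X$.

**Assumption 2 (Design).** $g$ belongs to the class $\mathcal G$ of densities with $g\ge g_0$ on $\mathcal X$.

**Assumption 3 (Kernel and tuning).**

1. $K$ is integrable, is supported in $[-1,1]^d$, has integral one, and has a bounded weak derivative $D^\nu K$ on $\mathbb R^d$.
2. The degree $k\ge\lceil\max(s,\beta)\rceil-1$ is fixed.
3. $1\le\lambda\le\log n$, $m\ge\log^2n$, $h\to0$, $b/h\to0$ and $\sqrt m\,b^s\to0$.

**Remark 4.** No upper bound on $g$ and no moment of $Y$ is assumed. The construction of the estimator does not use $g_0$ or $L$. Assumption 3 implies $nh^d\ge nb^d\ge\log^7n$ for large $n$.

## B Proof of Proposition 1

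### B.1 Preliminaries

*Choice of $\kappa$.* Let a probability measure $\mu$ on the unit cube give mass $\kappa^{-d}$ to each cell. By equivalence of norms on $\Pi_k$,
$$
\Big|\int\pi^2d\mu-\int\pi^2dx\Big|\le\sqrt d\,\kappa^{-1}\sup|\nabla(\pi^2)|\le C\kappa^{-1}\int\pi^2dx .
$$
Fix $\kappa$ with $C/\kappa\le1/2$. Then $\pi_Q$ exists and is unique on every filled cube.

*The function $\phi$.* The map $(\mathcal A\pi)(u)=M\int_u^{u+1/M}\pi$ is unitriangular on univariate polynomials of degree at most $k$. Its inverse is bounded uniformly in $M$. If $e_0,\dots,e_k$ is the Lagrange basis at $0,\dots,k$, then (1) has the unique solution $\phi(u-l)=(\mathcal A^{-1}e_l)(u)$. Hence $|\phi|\le C$. Taking $\pi=1$ in (1) gives $\int\phi=1$, so that $\int\phi_z=b^d$. By translation and tensorisation, for every colour $j$,
$$
\sum_{z\equiv j}\phi_z(x)\,\Delta^{-d}\int_{B_z}\pi=\pi(x)\qquad(\pi\in\Pi_k).\tag{7}
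$$
The sum has at most $(k+1)^d$ nonzero terms. The corresponding cubes lie within $(k+1)b$ of $x$ in the maximum norm. They are therefore blocks when $x\in[-h,h]^d$ and $n$ is large.

*The coefficients $c_l$.* If $U$ has density $J_l$, then $\sqrt m(U-\alpha)$ converges, with all moments, to $l+Z$, where $Z\sim N(0,\alpha(1-\alpha))$. After rescaling, the matrix of the system (2) thus tends to $[E(l+Z)^r]_{r,l}$. Its entries are monic polynomials of degree $r$ in $l$, so its determinant is a nonzero Vandermonde determinant. Hence the $c_l$ exist and are bounded for large $m$.

### B.2 Parts 1 and 2

Exactness on $\Pi_k$ is the definition of $\pi_Q$. Let $\|\cdot\|_Q$ be the $L^2$ norm for the uniform probability measure on $Q$. Then
$$
\tfrac12\|\pi_Q\|_Q^2\le\int\pi_Q^2\,d\mu_Q=|Q|^{-1}\int_Q\pi_Q\le\|\pi_Q\|_Q .
$$
Hence $\sup_Q|\pi_Q|\le C$. Part 1 follows because $N_i\ge\lambda$.

By the Chernoff bound, a fixed cube in $\mathcal X$ of volume $v\ge2\kappa^d\lambda/(g_0n)$ fails to be filled with probability at most $\kappa^d\exp\{-g_0nv/(8\kappa^d)\}$. A leaf has a child that is not filled. So a fixed dyadic cube of volume $v\ge C\lambda/n$ is a leaf with probability at most $Ce^{-cnv}$. Summing $v^\gamma e^{-cnv}$ over dyadic volumes proves the moment bound.

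There are at most $Cn$ dyadic cubes in $\mathcal W$ of volume at least $n^{-1}\log^2n$. A union bound over them gives the bound on $P(\mathcal E^c)$.

### B.3 Part 3

Let $X^*$ be uniform on $\mathcal W$ and independent of the sample. Part 1 gives $\omega\le Cnv/\lambda$, so $\omega(X^*)1_{\mathcal E}$ is bounded in $L^2$ by part 2. It therefore suffices to show that $\omega(X^*)\to1/g(0)$ in probability.

Fix $A>1$. By part 2, $P(v(X^*)>A\lambda/n,\ \mathcal E)\le C/A$. If $v(X^*)<\lambda/(An)$, then the largest dyadic cube around $X^*$ of volume below $\lambda/(An)$ contains at least $\lambda$ design points. By Markov's inequality, this has probability at most $A^{-1}|\mathcal W|^{-1}\int_{\mathcal W}g=O(1/A)$.

A bounded number of dyadic volumes lie in $[\lambda/(An),A\lambda/n]$. For any one of them, let $Q$ be the dyadic cube of that volume containing $X^*$. Then $n|Q|\to\infty$, and the Lebesgue point condition gives
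$$
E\Big[|Q|^{-1}\int_Q|g-g(0)|\Big]=|\mathcal W|^{-1}\int_{\mathcal W}|g-g(0)|\to0 .
$$
Let $\varphi$ be a monomial in the rescaled coordinates of $Q$, multiplied by the indicator of a cell. Chebyshev's inequality, conditionally on $Q$, gives
$$
\frac1{n|Q|}\sum_{X_i\in Q}\varphi(X_i)-\frac{g(0)}{|Q|}\int_Q\varphi\xrightarrow{p}0 .
$$
Thus $\kappa^dN_i/(n|Q|)\to g(0)$ in probability, and the rescaled Gram matrix of $\mu_Q$ tends to that of the uniform measure. It follows that $\sup_Q|\pi_Q-1|\to0$ in probability.

So whenever $Q$ is a leaf, $\ell_i=(1+o_p(1))/(ng(0))$ uniformly over $X_i\in Q$. As $Q$ contains $n|Q|g(0)(1+o_p(1))$ points, $\omega(X^*)=1/g(0)+o_p(1)$ on that event. Letting $A\to\infty$ completes the proof. ∎

## C Proofs of Theorems 1 and 2

### C.1 Preliminaries

Put $G(u)=\exp\{-m(u-\alpha)^2/16\}$. The following lemma controls $H$ near the diagonal, including at arguments outside $[0,1]^m$.

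**Lemma 1.** *Let $u\in[0,1]$ and $\max_j|a_j-u|\le m^{-1/2}$. For large $m$,*
$$
|\partial_jH(a)|\le Cm^{-1/2}G(u),\qquad|\partial_j\partial_{j'}H(a)|\le Cm^{-1}G(u).\tag{8}
$$
*If $\xi_1,\dots,\xi_m$ are independent, with means $a_j$ and variances at most $\varepsilon$, and $\varepsilon$ is below a constant depending only on $\alpha$, then*
$$
\Big\|H(\xi)-H(a)-\sum_j\partial_jH(a)(\xi_j-a_j)\Big\|_{L^2}\le C\varepsilon\,G(u).\tag{9}
$$

*Proof.* It suffices to treat $H_R$ with $|R-\alpha m|\le C\sqrt m$. For a polynomial $\mathsf P$, the coefficients of $(\zeta-1)\mathsf P(\zeta)$ from degree $R$ upwards sum to the coefficient of $\zeta^{R-1}$ in $\mathsf P$. Hence, for a nonempty index set $I$ and any real $\tau$,
$$
\partial_IH_R(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\zeta^{1-R}(\zeta-1)^{|I|-1}\prod_{j\notin I}\{1+a_j(\zeta-1)\}\,dt,\qquad\zeta=e^{\tau+it}.\tag{10}
$$
Take $\tau=(\alpha-u)/4$ and put $\varrho=|\zeta-1|^2$, so that $ct^2\le\varrho<6$. Define
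$$
\Lambda_j=|1+a_j(\zeta-1)|^2+\varepsilon\varrho=1+a_j(e^{2\tau}-1)-(a_j-a_j^2-\varepsilon)\varrho .
$$
Use $0\le\Lambda_j\le e^{\Lambda_j-1}$ and $e^{2\tau}-1\le2\tau+3\tau^2$. For any product that omits at most two indices, $\log(|\zeta|^{2-2R}\prod\Lambda_j)$ is at most
$$
C+m\{2\tau(u-\alpha)+3\tau^2\}+C\sqrt m|\tau|-m\{u(1-u)-\varepsilon-Cm^{-1/2}\}\varrho .
$$
The second term equals $-5m(u-\alpha)^2/16$. The third is at most $C+m(u-\alpha)^2/16$. Next, $(u-\alpha)^2/8\ge(u-\alpha)^2\varrho/48$, and $u(1-u)+(u-\alpha)^2/48$ is bounded away from zero on $[0,1]$. For small $\varepsilon$ and large $m$, it follows that
$$
|\zeta|^{1-R}\prod\Lambda_j^{1/2}\le C\,G(u)\,e^{-cm\varrho}.\tag{11}
$$
Since $\int\varrho^{r/2}e^{-cm\varrho}dt\le Cm^{-(r+1)/2}$ for $r=0,1$, the bounds (8) follow from (10) and (11). When $j=j'$, the second derivative vanishes.

As $H_R$ is multi-affine, the remainder in (9) is $\sum_{|I|\ge2}\partial_IH_R(a)\prod_{j\in I}(\xi_j-a_j)$. The products are orthogonal. By (10) and Minkowski's inequality, the $L^2$ norm of the remainder is at most
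$$
\int|\zeta|^{1-R}\Big\{\varrho^{-1}\sum_{|I|\ge2}(\varepsilon\varrho)^{|I|}\prod_{j\notin I}|1+a_j(\zeta-1)|^2\Big\}^{1/2}dt .
$$
The inner sum is at most $(\varepsilon\varrho)^2\sum_{j<j'}\prod_{i\ne j,j'}\Lambda_i$. By (11), the integral is at most $Cm\varepsilon G(u)\int\varrho^{1/2}e^{-cm\varrho}dt\le C\varepsilon G(u)$. ∎

On the diagonal, the binomial–beta identity and symmetry give
$$
H(u,\dots,u)=\int_0^uJ,\qquad J(u)=m\,\partial_jH(u,\dots,u),\qquad|J(u)|\le C\sqrt m\,G(u).\tag{12}
$$

On $(\alpha-\eta,\alpha+\eta)$, the image of Lebesgue measure under $y\mapsto F(y|x)$ has density $\partial_uq(u,x)\le L$. The remaining $y\in[-n,n]$ contribute at most $2ne^{-m\eta^2/16}$ to the integral below, and $n\le e^{\sqrt m}$. Hence, for fixed $r\ge0$ and all $x\in\mathcal X$,
$$
\int_{-n}^n|F(y|x)-\alpha|^r\,G(F(y|x))\,dy\le Cm^{-(r+1)/2}.\tag{13}
$$

On $\mathcal E$, put $\bar p_j=E[\hat p_j|\mathbf X]$ and $e_z=\Delta^{-d}\int_{B_z}v(t)^{s/d}dt$. Taylor expansion of $F(y|\cdot)$, together with (7) and Proposition 1(1), gives
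$$
|p_j(x,y)-F(y|x)|\le Cb^s,\qquad|\bar p_j(x,y)-p_j(x,y)|\le C\sum_{z\equiv j}|\phi_z(x)|e_z\le Cb^s,\tag{14}
$$
uniformly in $y$. Since $\sqrt m\,b^s\to0$, Lemma 1 applies with $u=F(y|x)$ on all segments joining $p$, $\bar p$ and $(u,\dots,u)$.

Given $\mathbf X$, the $\hat p_j(x,y)$ are independent across colours. On $\mathcal E$, Proposition 1(1) gives
$$
\operatorname{Var}(\hat p_j|\mathbf X)\le C\max_z\Delta^{-2d}\sum_{X_i\in B_z}\ell_i^2\le C\Delta^{-d}n^{-1}\log^2n=C\log^{-3}n.\tag{15}
$$

Finally, $\|w\|_{L^1}\le Ch^{-|\nu|}$ and $\|w\|_{L^2}^2\le Ch^d\|w\|_{L^\infty}^2\le Cn\sigma_n^2$.

### C.2 Proof of Theorem 1

*Part 2.* By (8), (13) and (14), replacing $p(x,y)$ in (4) by the constant vector with entries $F(y|x)$ changes the inner integral by $O(b^s)$.

Let $q_n$ be $q$ truncated to $[-n,n]$. By (12) and Fubini's theorem, the inner integral after this replacement is $\int_0^1J(u)q_n(u,x)\,du$. The function $q_n(\cdot,x)$ differs from its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $\alpha$ by at most
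$$
C|u-\alpha|^\beta+Cn\,1(|u-\alpha|>\eta).
$$
By (2) and (12), the integral is therefore $q(\alpha,x)+O(m^{-\beta/2})$. Integrating against $w$ proves part 2. In particular, $|T_n(F)|\le Ch^{-|\nu|}$.

*Conditional mean.* On $\mathcal E$, conditional independence and multi-affinity give the exact identity
$$
E[H(\hat p)|\mathbf X]=H(\bar p).
$$
By (8), (13) and (14),
$$
\int_{-n}^n|H(\bar p)-H(p)|\,dy\le\frac Cm\sum_z|\phi_z(x)|\,e_z .
$$
The sum has at most $(k+1)^dm$ nonzero terms. By Proposition 1(2) and Minkowski's inequality, $\|e_z1_{\mathcal E}\|_{L^2}\le C(\lambda/n)^{s/d}$. Hence
$$
\big\|1_{\mathcal E}\big(E[\hat\theta_n|\mathbf X]-T_n(F)\big)\big\|_{L^2}\le C\rho_n .
$$
The event $\mathcal E^c$ contributes $|T_n(F)|P(\mathcal E^c)^{1/2}$, which is $O(\rho_n)$.

*Conditional variance.* On $\mathcal E$, write $\hat\theta_n-E[\hat\theta_n|\mathbf X]=\mathcal L+\mathcal R$, where $\mathcal L$ collects the terms linear in $\hat p-\bar p$. Set $\mathcal L=\mathcal R=0$ on $\mathcal E^c$.

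We have $\mathcal R=\int w(x)\mathcal R(x)\,dx$, where $\mathcal R(x)$ is conditionally centred. By (9), (13) and (15), its conditional $L^2$ norm is at most $Cm^{-1/2}\log^{-3}n$. The variables $\mathcal R(x)$ and $\mathcal R(x')$ use disjoint blocks when $|x-x'|_\infty>(k+1)b$. Since $b^d/m=\Delta^d$,
$$
E[\mathcal R^2|\mathbf X]\le C\|w\|_{L^2}^2\,\Delta^d\log^{-6}n\le C\sigma_n^2/\log n.\tag{16}
$$

Let $z_i$ and $j_i$ be the block index and the colour of $X_i\in\mathcal W$. Then $\mathcal L=\sum_i\ell_iZ_i$, where
$$
Z_i=-b^{-d}\int w(x)\phi_{z_i}(x)\int_{-n}^nm\,\partial_{j_i}H(\bar p(x,y))\{1(Y_i\le y)-F(y|X_i)\}\,dy\,dx.\tag{17}
$$
Given $\mathbf X$, the $Z_i$ are independent and centred. By (8) and (13), $|Z_i|\le C\|w\|_{L^\infty}$. Proposition 1 gives
$$
E\Big[1_{\mathcal E}\sum_i\ell_i^2\Big]\le\frac C\lambda\int_{\mathcal W}E[v(x)1_{\mathcal E}]\,dx\le Ch^d/n.\tag{18}
$$
Thus $E\mathcal L^2\le C\sigma_n^2$, which with (16) proves part 1.

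Expansion (5) follows from parts 1 and 2 by Taylor expansion of $\int K(t)D^\nu q(\alpha,ht)\,dt$. ∎

### C.3 Proof of Theorem 2

By Theorem 1 and (16), $\hat\theta_n-T_n(F)=\mathcal L+o(\sigma_n)$ in $L^2$. Represent $Y_i=q(U_i,X_i)$, with the $U_i$ independent, uniform and independent of $\mathbf X$. Put $\psi_i=\alpha-1(U_i\le\alpha)$. Two approximations simplify (17).

First, suppose that $\phi_{z_i}(x)\ne0$. The conditional $L^2$ norm of $1(Y_i\le y)-F(y|X_i)+\psi_i$ is at most
$$
|F(y|X_i)-\alpha|^{1/2}\le|F(y|x)-\alpha|^{1/2}+Cb^{\min(s,1)/2}.
$$
By (8) and (13), the braces in (17) may be replaced by $-\psi_i$. The conditional $L^2$ error in $Z_i$ is $o(\|w\|_{L^\infty})$, uniformly in $i$.

Second, the second bound in (8), together with (12)–(14), gives
$$
\int_{-n}^nm\,\partial_jH(\bar p(x,y))\,dy=\int_{-n}^nJ(F(y|x))\,dy+O(\sqrt m\,b^s).
$$
The last integral equals $\int_{|u-\alpha|<\eta}J(u)\partial_uq(u,x)\,du+o(1)$, which is $\partial_uq(\alpha,x)+o(1)$, uniformly in $x$.

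As $x\to0$, Assumption 1(1) gives $F(y|x)\to F(y|0)$ for every $y$. Hence $q(u,x)\to q(u,0)$ for $|u-\alpha|<\eta$. The functions $\partial_uq(\cdot,x)$ are equicontinuous, so $\partial_uq(\alpha,x)\to1/f$.

Define $\tilde w(t)=b^{-d}\int w\,\phi_z$ for $t\in B_z$, and $\tilde w=0$ outside $\mathcal W$. The errors $Z_i-f^{-1}\tilde w(X_i)\psi_i$ are conditionally independent and centred. Their conditional $L^2$ norms are uniformly $o(\|w\|_{L^\infty})$. By (18),
$$
\mathcal L=f^{-1}1_{\mathcal E}\sum_i\ell_i\tilde w(X_i)\psi_i+o(\sigma_n)\quad\text{in }L^2.\tag{19}
$$

Since $\int\phi_z=b^d$ and $b/h\to0$, continuity of translation in $L^2$ gives $\|\tilde w-w\|_{L^2}=o(\|w\|_{L^2})$. Also $|\tilde w|\le C\|w\|_{L^\infty}$. By Proposition 1(3),
$$
\sigma_n^{-2}1_{\mathcal E}\sum_i\ell_i^2\tilde w(X_i)^2=\frac{1_{\mathcal E}}{n\sigma_n^2}\int_{\mathcal W}\tilde w^2\omega\ \longrightarrow\ \frac1{g(0)}\int(D^\nu K)^2\quad\text{in }L^1 .
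$$
This proves the convergence of the variance.

On $\mathcal E$, we have $\max_i|\ell_i\tilde w(X_i)|/\sigma_n\le C(nh^d)^{-1/2}\log^2n\to0$. The Lindeberg theorem, applied to (19) conditionally on $\mathbf X$, gives the normal limit. The last assertion follows from Theorem 1(2). ∎

## D Proofs of the lower bounds

### D.1 Proof of Theorem 3

*A submodel.* Choose $\Gamma\in C_c^\infty(0,1)$ equal to $-1$ on a neighbourhood of $[\alpha-\eta,\alpha+\eta]$. For a function $\mu$ on $\mathcal X$, put
$$
F_\mu(y|x)=y+\mu(x)\Gamma(y),\qquad y\in[0,1].
$$
There is $\epsilon_0>0$ such that, whenever $\|\mu\|_s\le\epsilon_0$, the density $1+\mu\Gamma'$ lies in $[1/2,3/2]$ and $q(u,x)=u+\mu(x)$ for $|u-\alpha|\le\eta$. For $\epsilon_0$ small enough, such $F_\mu$ belong to $\mathcal F^*$.

Let $g_*$ be the uniform density on $\mathcal X$. Write $\Theta(\mu)=E_{F_\mu,g_*}\tilde\theta_n$ and $S=S(\tilde\theta_n)$.

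Choose $\chi\in C_c^\infty((-1,1)^d)$ equal to $x^\nu/\nu!$ on $[-1/2,1/2]^d$. Choose a nonnegative $\varphi\in C_c^\infty((-1,1)^d)$ with $\sum_z\varphi(\cdot-z)=1$. For constants $A_1\ge2$ and $\epsilon,\epsilon_1\in(0,1)$, put
$$
a=A_1h,\quad\delta=(\epsilon/n)^{1/d},\quad t=\epsilon_1\delta^s,\quad\chi_a=\chi(\cdot/a),\quad\varphi_z=\varphi(\cdot/\delta-z).
$$
Then $\int w\chi_a=a^{-|\nu|}$. For large $n$ we have $\delta\le a\le1$.

Every function $\mu$ used below has the form
$$
t'\chi_a+t\chi_a\sum_zd_z\varphi_z,\qquad0\le t'\le2\epsilon_1a^s,\quad|d_z|\le2 .
$$
By scaling, such functions have $\|\cdot\|_s\le C\epsilon_1$, with $C$ independent of $A_1$ and $\epsilon$. Fix $\epsilon_1$ so that $C\epsilon_1\le\epsilon_0$. Then fix $A_1$ so that $\epsilon_1A_1^{s-|\nu|}\ge4A$.

*One step.* Take a residue class of $\mathbb Z^d$ modulo $4$. Let $\mathcal Z$ consist of its members $z$ for which $Q_z=\delta(z+[-2,2)^d)$ meets the support of $\chi_a$. These cubes are disjoint and lie in $\mathcal X$. There are at most $C(a/\delta)^d$ of them.

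Choose $\varsigma_z$ supported in $Q_z$, with values in $[-1,1]$ and integral zero, and equal to $1$ on the support of $\varphi_z$. For a base function $\mu$ and independent random signs $\xi_z$, define
$$
g_\xi=g_*\Big(1+\tfrac12\sum_{\mathcal Z}\xi_z\varsigma_z\Big),\qquad\mu_\xi=\mu+t\chi_a\sum_{\mathcal Z}\xi_z\varphi_z,\qquad\mu_*=\tfrac t2\chi_a\sum_{\mathcal Z}\varphi_z .
$$
Each $g_\xi$ belongs to $\mathcal G$. Let $\mathbb P^\pm$ be the law of the sample under $(F_{\mu_\xi},g_{\pm\xi})$, averaged over $\xi$. Let $\mathbb Q^\pm$ be the corresponding average under $(F_{\mu\pm\mu_*},g_{\pm\xi})$. The definition of $S$ gives
$$
|E_{\mathbb P^+}\tilde\theta_n-E_{\mathbb P^-}\tilde\theta_n|\le S,\qquad|E_{\mathbb Q^\pm}\tilde\theta_n-\Theta(\mu\pm\mu_*)|\le S.\tag{20}
$$

We now compare $\mathbb P^\pm$ with $\mathbb Q^\pm$. The allocation of observations to the cubes $Q_z$ has the same law under both, and it is independent of $\xi$. Given the allocation, the groups are independent. The observations outside the cubes have the same law under both.

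Let $n_z$ be the number of observations in $Q_z$. If $n_z=1$, the two laws of that observation coincide, because
$$
E_\xi\Big[\big(1\pm\tfrac12\xi_z\varsigma_z\big)\big\{1+(\mu+t\xi_z\chi_a\varphi_z)\Gamma'\big\}\Big]=1+\big(\mu\pm\tfrac t2\chi_a\varphi_z\big)\Gamma' .
$$

The squared Hellinger distance $\mathsf H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$ is jointly convex and is subadditive over products. For fixed $\xi_z$, a single observation contributes at most $Ct^2$. So a cube with $n_z\ge2$ contributes at most $Cn_zt^2$, and
$$
\mathsf H^2(\mathbb P^\pm,\mathbb Q^\pm)\le Ct^2\sum_{\mathcal Z}E[n_z(n_z-1)]\le Ct^2(a/\delta)^d(n\delta^d)^2=C\epsilon\,t^2na^d .
$$

Put $W=\tilde\theta_n-\theta_h(F_\mu)$. By (6), its second moment under each of the four mixtures is at most $2A^2\sigma_n^2+Ct^2h^{-2|\nu|}$. This is $O(\sigma_n^2)$, because $nh^d=O(n^{2s/d})$. The Cauchy–Schwarz inequality gives
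$$
|E_{\mathbb P}W-E_{\mathbb Q}W|\le\mathsf H(\mathbb P,\mathbb Q)\,(2E_{\mathbb P}W^2+2E_{\mathbb Q}W^2)^{1/2}.
$$
Combining these bounds with (20) yields
$$
|\Theta(\mu+\mu_*)-\Theta(\mu-\mu_*)|\le3S+C_1\sqrt\epsilon\,t\,h^{-|\nu|},\tag{21}
$$
where $C_1$ does not depend on $\epsilon$.

*Chaining.* A step of the form (21) adds $2\mu_*$ to the current function. One step for each of the $4^d$ residue classes adds $t\chi_a$ in total. Start from $0$ and perform $N=\lceil(a/\delta)^s\rceil$ such cycles, so that $\epsilon_1a^s\le Nt\le2\epsilon_1a^s$. The bias condition in (6) and the choice of $A_1$ give
$$
\Theta(Nt\chi_a)-\Theta(0)\ge Nt\,a^{-|\nu|}-2Ah^{s-|\nu|}\ge\tfrac12Nt\,a^{-|\nu|}.
$$
Summing (21) over the $4^dN$ steps, we obtain
$$
\tfrac12A_1^{-|\nu|}\,t\,h^{-|\nu|}\le4^d\big(3S+C_1\sqrt\epsilon\,t\,h^{-|\nu|}\big).
$$
For a sufficiently small fixed $\epsilon$, this gives $S\ge c\,t\,h^{-|\nu|}=c'h^{-|\nu|}n^{-s/d}$. ∎

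### D.2 Proof of Corollary 1

Take $h=n^{-1/(2s+d)}$, and take a smooth $K$ whose moments of orders $1,\dots,k$ vanish. Then $\sigma_n=h^{s-|\nu|}$, and $|\theta_h-D^\nu q(\alpha,0)|\le Ch^{s-|\nu|}$ on $\mathcal F^*$. Every estimator under consideration therefore satisfies (6) with a larger constant. Theorem 3 gives the lower bound.

For the upper bound, take $\lambda=1$ and $m\asymp nh^d/\log^6n$. Then $b/h\to0$, and $\sqrt m\,b^s=o(\sqrt{nh^d}\,h^s)=o(1)$, so Assumption 3 holds. Since $\beta>1$, we also have $r_n=o(\sigma_n)$. By Theorem 1, $\hat\theta_n$ has root mean squared error $O(\sigma_n)$, and $S(\hat\theta_n)\le Ch^{-|\nu|}n^{-s/d}$. ∎

### D.3 Proof of the bound in Remark 3

Let $Y'$ have the law $F_\mu$ of Appendix D.1, with constant $\mu\equiv t\in[-\epsilon_0,\epsilon_0]$. Put $Y=Y'+c_1|Y'-\alpha|^\beta$. For small $c_1>0$, this transformation is increasing on $[0,1]$ and the resulting conditional law belongs to $\mathcal F$. Moreover, $\theta_h=\alpha+t+c_1|t|^\beta$.

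For a fixed design, the law of one observation is affine in $t$. The expectation of any integrable estimator is therefore a polynomial in $t$ of degree at most $n$. Bernstein (1938) proved that, if $\beta>0$ is not an even integer, the error of best uniform approximation to $|t|^\beta$ on $[-1,1]$ by such polynomials has exact order $n^{-\beta}$. Rescaling to $[-\epsilon_0,\epsilon_0]$ gives the bound. ∎
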